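# The Worst-Case Number of Subproblems in Scenario Decomposition with Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario grouping algorithms for a stochastic program with $N$ feasible first-stage solutions and $K$ scenarios terminate because, at worst, they enumerate every solution or merge every scenario. We study the trade-off between these extremes for equally likely scenarios with costs in $[0,1]$. An algorithm must reach absolute accuracy $\varepsilon$. It learns the costs by solving subproblems on at most $P$ scenarios, with any objective that is nondecreasing in the scenario costs.

Suppose that $N\to\infty$, $\varepsilon\to0$, $P\sim\rho\ln N/(2\varepsilon^2)$ with $0<\rho<1$, and $P\ll K\le N^{o(1)}$. We prove that the optimal worst-case number of subproblems is $N^{(1-\sqrt\rho)^2+o(1)}$. It is attained by an algorithm that keeps redrawing its groups and counts the scenarios whose costs exceed random thresholds. Algorithms that fix their grouping, or that minimize weighted scenario costs plus first-stage penalties, need $N^{1-\rho-o(1)}$ subproblems, and a single random partition matches this bound. Deterministic algorithms need $N-1$. The two randomized exponents also govern the size of optimality proofs on instances with linear recourse of polynomial size, provided that the subproblems have short descriptions.

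## 1 Introduction

Scenario decomposition [2, 4, 15] replaces a stochastic program by a sequence of subproblems that each contain few scenarios. Ryan, Ahmed, Dey and Rajan [16] place up to $P$ scenarios in each subproblem and choose the groups by optimizing over the candidate solutions seen so far. On standard test instances this gives much stronger bounds than grouping at random. Their convergence proof rests on two fallbacks: the list of candidates may grow to contain every feasible solution, or a group may grow to contain every scenario. This leaves open how much enumeration groups of size $P$ can save, and which way of choosing and using them saves the most.

We answer these questions in the worst case, for $N$ feasible solutions and $K$ equally likely scenarios with costs in $[0,1]$. Algorithms may regroup adaptively, overlap and reweight groups, add any first-stage penalty or constraint, and use any nondecreasing function of the scenario costs. We count the subproblems needed to reach absolute accuracy $\varepsilon$.

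Theorem 1 bounds this number from both sides by an explicit binomial expression. The bounds have the same exponent when $N\to\infty$, $\varepsilon\to 0$, $P\sim\rho\ln N/(2\varepsilon^2)$ with $0<\rho<1$, and $P\ll K\le N^{o(1)}$. In this regime we obtain the following.

| Class of algorithms | Optimal worst-case number of subproblems |
|---|---|
| Deterministic | $N-1$ or $N$ |
| Randomized, with $N^{o(1)}$ distinct groups | $N^{1-\rho+o(1)}$ |
| Randomized, minimizing weighted costs plus penalties | $N^{1-\rho+o(1)}$ |
| Randomized, no further restriction | $N^{(1-\sqrt\rho)^2+o(1)}$ |

One random partition with no-good cuts attains the two middle rows. Thus optimizing the groups cannot improve the worst-case exponent of the usual methods. The exponent does improve if we both redraw the groups and change the subproblem objective. For $\rho=1/4$ it falls from $3/4$ to $1/4$. For exact optimization, order $N/K$ subproblems are needed even when $P=K-1$.

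The obstacle is not only that good groups are hard to find. In Section 2.4 we construct instances with linear recourse of polynomial size on which the same two exponents bound the size of any optimality proof made of briefly described subproblems. This holds even if the groups and multipliers are chosen with full knowledge of the data.

We close this section with the related literature. Bounds from scenario groups are developed in [17], combined with cutting planes in [10], and surveyed in [14]. Dey, Molinaro and Wang [6] bound the gap of a single relaxation for packing and covering problems, and [7] analyzes dual decomposition on random packing instances. Nonlinear multipliers that remove the duality gap are studied in [5, 19]. Kleywegt, Shapiro and Homem-de-Mello [13] show that one sample of size $O(\ln N/\varepsilon^2)$ yields an $\varepsilon$-optimal solution with high probability, and they discuss solving several independent samples. To our knowledge, matching bounds on the number of subproblems below this sample size were not known.

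The closest complexity result we know is due to Fagin [9]. He shows that order $N^{1-1/M}$ accesses suffice to aggregate $M$ independent rankings, and that this is optimal for a class of aggregation rules. Reading rankings in order corresponds to using no-good cuts with $M$ fixed groups. Oracle lower bounds for convex stochastic optimization appear in [18], among others.

Several of our tools are borrowed. The expression $(1-\sqrt\rho)^2$ is familiar from the detection of sparse signals by a maximum statistic [8]. Adding monotone events one at a time follows an idea of Kane [12]. Rounding bounded values to Bernoulli variables is a standard device, used for example in [1].

## 2 Decomposition with Bounded Groups

We define the model and state the main results. We then prove the lower bounds, first for algorithms and then for optimality proofs.

### 2.1 Preliminaries

Let $\mathcal X$ be any set of $N\ge2$ feasible solutions. We consider

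$$z^*=\min_{x\in\mathcal X}F(x),\qquad F(x)=\frac1K\sum_{k=1}^K f_k(x),\qquad f_k:\mathcal X\to[0,1]. \tag{1}$$

As in [16], the functions $f_k$ have no further structure. We view an instance as a table whose row $x$ is the cost vector $f(x)=(f_1(x),\dots,f_K(x))$. A solution is *$\varepsilon$-optimal* if $F(x)\le z^*+\varepsilon$.

Fix $1\le P\le K$. A *subproblem* has the form

$$\min\{\varphi(x,f_G(x)):x\in\mathcal X\}. \tag{2}$$

Here $G$ is a group of at most $P$ scenarios, $f_G=(f_k)_{k\in G}$, and $\varphi:\mathcal X\times[0,1]^G\to\mathbb R\cup\{+\infty\}$ is nondecreasing in its second argument. Monotonicity is automatic when the scenarios enter a minimization problem through constraints $\theta_k\ge f_k(x)$.

A *solve* returns the first minimizer of (2) in a fixed ordering of $\mathcal X$, together with its entire cost vector. Candidates are therefore evaluated free of charge. An algorithm knows $\mathcal X$ and learns about the costs only through solves. It may randomize, and its other computations are unlimited.

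We call a subproblem *additive* if

$$\varphi(x,\theta)=\sum_{k\in G}\alpha_k\theta_k+\lambda(x),$$

where $\alpha\ge0$ and $\lambda:\mathcal X\to\mathbb R\cup\{+\infty\}$ is arbitrary. The term $\lambda$ can express linear or nonlinear multipliers, proximal terms, first-stage branching and no-good cuts. It can also force the evaluation of a chosen solution. The scenario subproblems of [2, 4, 15, 16, 17] are all additive.

### 2.2 The optimal number of subproblems

> *Subproblem complexity:* $T^*$ is the least $T$ such that some randomized algorithm makes at most $T$ solves and, on every instance of (1), returns an $\varepsilon$-optimal solution with probability at least $2/3$.

Let $B(j,p)$ be the probability that a binomial variable with parameters $P$ and $p$ is at most $j$. For $0<\delta<p<1$ define

$$\Phi_p(\delta)=\min_{j=0,\dots,P}\frac{1+N\,B(j,p)}{B(j,p-\delta)},\qquad \Phi(\delta)=\sup_{\delta<p<1}\Phi_p(\delta).$$

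Throughout, $\eta=\sqrt{\ln(6N)/(2K)}$.

**Theorem 1.** *If $2/K<\varepsilon<1-2\eta$, then*

$$\tfrac18\,\Phi(\varepsilon+2\eta)-1\ \le\ T^*\ \le\ 3+12K^2\ln(2K+2)\,\Phi(\varepsilon-2/K).$$

Letting $p$ decrease to $\delta$ shows that $\Phi(\delta)\ge N(1-\delta)^P$. So for fixed $P$ and $\varepsilon<1$, and sufficiently many scenarios, a constant fraction of $N$ solves is required. For larger groups we consider the regime

$$N\to\infty,\quad \varepsilon\to0,\quad \frac{2\varepsilon^2P}{\ln N}\to\rho\in(0,1),\quad \frac KP\to\infty,\quad \ln K=o(\ln N). \tag{3}$$

In this regime $\eta=o(\varepsilon)$, $1/K=o(\varepsilon)$ and $1/\eta=N^{o(1)}$.

**Theorem 2.** *In regime (3) the following hold.*

*(a) $T^*=N^{(1-\sqrt\rho)^2+o(1)}$.*

*(b) If algorithms are restricted to additive subproblems, the complexity is $N^{1-\rho+o(1)}$. The same is true if they are instead restricted to $M$ distinct groups in any run, where $\lceil K/P\rceil\le M\le N^{o(1)}$.*

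*(c) For deterministic algorithms the complexity is $N-1$ or $N$.*

Both theorems follow from the lower bounds in Propositions 6 and 7, the upper bounds in Propositions 9 and 10, and the next estimate.

**Lemma 3.** *In regime (3), if $\delta/\varepsilon\to1$, then $\Phi_{1/2}(\delta)$ and $\Phi(\delta)$ both equal $N^{(1-\sqrt\rho)^2+o(1)}$.*

*Proof.* We use standard binomial estimates. If $j\ge Pr$, then $B(j,r)\ge1/2$. If $q=j/P\le r$, then

$$\frac{e^{-P\,d(q,r)}}{P+1}\le B(j,r)\le\min\left\{e^{-2P(r-q)^2},\ \exp\left(-\frac{P(r-q)^2}{2r(1-r)+2(r-q)/3}\right)\right\}.$$

The upper bounds are those of Hoeffding and Bernstein. The function $d$ is the binary relative entropy, and

$$d(q,r)=\int_q^r\frac{s-q}{s(1-s)}\,ds\le\frac{(r-q)^2}{2\min_{q\le s\le r}s(1-s)}.$$

Put $h=\sqrt{\ln N/(2P)}$. Then $h\to0$, $\delta/h\to\sqrt\rho$ and $P\delta\to\infty$.

*Lower bound.* Take $p=1/2$ and write $j/P=1/2-yh$. We bound the ratio in the definition of $\Phi_{1/2}$. If $y<0$, it is at least $N/2$. If $y\ge1$, it is at least $e^{2P(h-\delta)^2}=N^{(1-\sqrt\rho)^2-o(1)}$. If $0\le y\le1$, then uniformly in $y$,

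$$B(j,\tfrac12)\ge N^{-y^2-o(1)},\qquad B(j,\tfrac12-\delta)\le N^{-(y-\sqrt\rho)_+^2+o(1)}.$$

The function $1-y^2+(y-\sqrt\rho)_+^2$ is nonincreasing on $[0,1]$ and equals $(1-\sqrt\rho)^2$ at $y=1$. This proves the lower bound.

*Upper bound.* Given $p\in(\delta,1)$, let

$$\sigma^2=p(1-p),\qquad a=\max\{2\sigma h,\delta\},\qquad j=\lceil P(p-a)\rceil.$$

All estimates below are uniform in $p$. Eventually $a\le h$. If $a>\delta$, then $p\ge\sigma^2\ge\rho/4-o(1)$. Hence $p>a$ in all cases, and $0\le j\le P$.

We have $p-j/P\ge(1-o(1))a$, $2\sigma^2\le a^2/(2h^2)$ and $h=o(a^2/h^2)$. Bernstein's bound therefore gives

$$B(j,p)\le e^{-(1-o(1))2Ph^2}=N^{-1+o(1)}.$$

So the numerator of the ratio is $N^{o(1)}$.

If $j\ge P(p-\delta)$, the denominator is at least $1/2$. Otherwise $a=2\sigma h>\delta$, and $s(1-s)\ge\sigma^2-h$ on $[j/P,p]$. Since $2\sigma\le1$,

$$P\,d(j/P,p-\delta)\le\frac{P(2\sigma h-\delta)^2}{2(\sigma^2-h)}\le(1+o(1))\Big(1-\frac\delta h\Big)^2\ln N.$$

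As $P+1=N^{o(1)}$, the denominator is at least $N^{-(1-\sqrt\rho)^2-o(1)}$. □

### 2.3 Lower bounds

We hide one good row in a random table. Since groups may overlap, the answers to different solves are dependent, and together they constrain all $K$ entries of a row. We handle this by charging each solve only for the cost vectors that it rules out for the first time.

Fix a deterministic algorithm that makes $T$ solves, and a finitely supported distribution $\mu$ on $[0,1]^K$. Run the algorithm on a table $Y$ with independent rows $Y_x\sim\mu$. Let $(G_t,\varphi_t)$ be its $t$-th subproblem and $x_t$ the answer. By padding each group in a fixed way, we assume $|G_t|=P$.

Let $E_{t,x}$ be the set of $v\in[0,1]^K$ with which $x$ would beat $x_t$. That is, $\varphi_t(x,v_{G_t})$ is below the optimal value, or equals it and $x$ precedes $x_t$. This set depends only on the coordinates in $G_t$, and it is closed under decreasing coordinates. Define

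$$D_{t,x}=E_{t,x}\setminus\bigcup_{s<t}E_{s,x}\quad\text{if }x\notin\{x_1,\dots,x_t\},\qquad D_{t,x}=\emptyset\quad\text{otherwise}.$$

**Lemma 4.** *(a) For every $t$, $\ \mathbb E\sum_x\mu(D_{t,x})\le1$.*

*(b) Replace a uniformly random row $I$ of $Y$ by an independent vector $Z\sim\nu$, where $\nu$ is finitely supported. On the new table, the probability that some solve returns $I$ is at most*

$$\frac TN+\frac1N\,\mathbb E\sum_{t,x}\nu(D_{t,x}). \tag{4}$$

*Proof.* (a) Condition on the first $t-1$ answers. This fixes the returned rows. On each other row it imposes only the condition $Y_x\notin\bigcup_{s<t}E_{s,x}$. The other rows therefore remain independent, and row $x$ has a law $\mu_x$ equal to $\mu$ conditioned on that event.

For such an $x$, draw an independent copy $Y'_x\sim\mu_x$. Then

$$\mu(D_{t,x})\le\mu_x(D_{t,x})=\Pr(Y'_x\in D_{t,x}\mid Y).$$

If $Y'_x\in D_{t,x}$, then $x$ is the answer to subproblem $t$ once $Y_x$ is replaced by $Y'_x$. This replacement preserves the conditional law of the table. So the conditional expectation of $\mu(D_{t,x})$ is at most the conditional probability that $x_t=x$. Summing over $x$ proves (a).

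(b) The probability that $I\in\{x_1,\dots,x_T\}$ is at most $T/N$. Otherwise $\bigcup_tE_{t,I}=\bigcup_tD_{t,I}$. If $Z$ also lies outside this union, then by induction the two runs coincide, and $I$ is never returned. □

Let $\mu_p$ be the law of $K$ independent Bernoulli variables with mean $p$. For $|G|=P$ and $0<\delta<p<1$, let $\nu_G$ be the same law with the means in $G$ lowered to $p-\delta$.

**Lemma 5.** *Let $A\subseteq[0,1]^K$ be arbitrary.*

*(a) $\nu_G(A)\le(1+N\mu_p(A))/\Phi_p(\delta)$.*

*(b) If $p=1/2$ and $0<\kappa<1$, then $\nu_G(A)\le\kappa+\Lambda(\kappa)\mu_{1/2}(A)$, where*

$$\ln\Lambda(\kappa)=P\,d(\tfrac12-\delta,\tfrac12)+\sqrt{\tfrac P2\ln\tfrac1\kappa}\ \ln\frac{1+2\delta}{1-2\delta}.$$

*(c) Let $\eta<\delta<1/2$ and $c=1/2-\delta+\eta$. Let $H$ be defined by $\sum_{k\in G}\alpha_kv_k\le b$, or by the strict inequality, with $\alpha\ge0$. If $(c,\dots,c)\in H$, then $\mu_{1/2}(H)\ge\eta/\Lambda(\eta)$.*

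*Proof.* (a) The quantity $\Phi_p(\delta)\nu_G(A)-N\mu_p(A)$ is largest when $A$ consists of the binary vectors with $\Phi_p(\delta)\nu_G(v)>N\mu_p(v)$. The ratio $\nu_G(v)/\mu_p(v)$ is a decreasing function of the number of ones in $G$. So this set is empty, or consists of the vectors with at most $j$ ones in $G$ for some $j$. In the latter case the quantity equals $\Phi_p(\delta)B(j,p-\delta)-NB(j,p)$, which is at most $1$.

(b) Under $\nu_G$, the logarithm of $\nu_G(v)/\mu_{1/2}(v)$ is a sum of $P$ independent terms. Each takes the values $\ln(1\pm2\delta)$ and has mean $d(\frac12-\delta,\frac12)$. By Hoeffding's inequality, the ratio exceeds $\Lambda(\kappa)$ with probability at most $\kappa$. Splitting $A$ according to this event proves (b).

(c) We may assume $\sum_k\alpha_k=1$, as the case $\alpha=0$ is trivial. Under $\nu_G$, the nonnegative variable $\sum_k\alpha_kv_k$ has mean $c-\eta$. Markov's inequality gives $\nu_G(H)\ge\eta/c\ge2\eta$. Now apply (b) with $\kappa=\eta$. □

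In regime (3), with $\delta/\varepsilon\to1$, the two terms of $\ln\Lambda(\kappa)$ are $(\rho+o(1))\ln N$ and $O(\sqrt{\ln N\,\ln(1/\kappa)})$. Hence

$$\Lambda(\kappa)=N^{\rho+o(1)}\quad\text{whenever }1/\kappa=N^{o(1)}. \tag{5}$$

**Proposition 6.** *(a) If $0\le\varepsilon<1-2\eta$, then $T^*\ge\Phi(\varepsilon+2\eta)/8-1$.*

*(b) In regime (3), an algorithm that uses only additive subproblems, or only $M=N^{o(1)}$ distinct groups in any run, needs $N^{1-\rho-o(1)}$ solves to succeed with probability $2/3$ on every instance.*

*Proof.* Append one solve that evaluates the output, and let $T$ include this solve. We apply Lemma 4 to each outcome of the algorithm's random choices and average. Put $\delta=\varepsilon+2\eta$.

(a) Fix $p\in(\delta,1)$ and take $\mu=\mu_p$ and $\nu=\mu_{p-\delta}$. By Hoeffding's inequality, with probability at least $1-Ne^{-2\eta^2K}=5/6$, row $I$ has average below $p-\delta+\eta$ and every other row has average above $p-\eta$. Then $I$ is the only $\varepsilon$-optimal solution. So (4) is at least $2/3-1/6=1/2$.

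Fix the coordinates in $G_t$. The resulting section of $D_{t,x}$ is empty or is the complement of a section of $\bigcup_{s<t}E_{s,x}$. It is therefore closed under increasing the remaining coordinates. Raising their means from $p-\delta$ to $p$ cannot reduce its probability, so

$$\nu(D_{t,x})\le\nu_{G_t}(D_{t,x}). \tag{6}$$

By Lemmas 5(a) and 4(a), $\mathbb E\sum_x\nu(D_{t,x})\le2N/\Phi_p(\delta)$. Taking $j=P$ in the definition shows that $\Phi_p(\delta)\le2N$. Thus

$$\frac12\le\frac TN+\frac{2T}{\Phi_p(\delta)}\le\frac{4T}{\Phi_p(\delta)}.$$

Taking the supremum over $p$ proves (a).

(b) For $M$ groups, use the same tables with $p=1/2$, and let $\kappa=1/(4M)$. For fixed $x$ the sets $D_{t,x}$ are disjoint. Apply (6), and then apply Lemma 5(b) to the union of the sets that belong to each group. This gives

$$\sum_t\nu(D_{t,x})\le\tfrac14+\Lambda(\kappa)\sum_t\mu(D_{t,x}).$$

Hence $1/2\le1/4+(1+\Lambda(\kappa))T/N$, and (5) gives the claim.

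For additive subproblems we first make a general observation. Suppose that $\nu$ is concentrated at one vector $w$, and that every $E_{t,x}$ containing $w$ has $\mu(E_{t,x})\ge\beta$, where $0<\beta\le1$. If $w\in D_{t,x}$, then $\sum_{s\le t}\mu(D_{s,x})\ge\mu(E_{t,x})\ge\beta$. Therefore $\sum_t\nu(D_{t,x})\le\beta^{-1}\sum_t\mu(D_{t,x})$, and Lemma 4 gives

$$\Pr(I\text{ is returned})\le\frac{2T}{\beta N}. \tag{7}$$

Now take $\mu=\mu_{1/2}$ and $w=(c,\dots,c)$ with $c=1/2-\varepsilon-\eta$. As in (a), the left side of (7) is at least $1/2$. Lemma 5(c) allows $\beta=\eta/\Lambda(\eta)=N^{-\rho-o(1)}$. □

The next two bounds hold for every number of scenarios.

**Proposition 7.** *Let $P<K$.*

*(a) If $0\le\varepsilon<1/K$, then $T^*\ge\frac N3(1-\frac PK)-1$.*

*(b) If $0\le\varepsilon<1-P/K$, every deterministic algorithm needs at least $N-1$ solves in the worst case, and $N$ solves suffice.*

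*Proof.* (a) Let $\mu$ be uniform on the $K$ unit vectors, and let $w=0$. Row $I$ is the only $\varepsilon$-optimal solution. A set that contains $0$ and depends on $P$ coordinates contains at least $K-P$ unit vectors. Apply (7) with $\beta=1-P/K$, again appending one solve.

(b) An adversary starts with the zero table and answers each subproblem from its current table. When a row is returned for the first time, say for group $G$, the adversary sets its entries outside $G$ to $1$ before revealing it. This does not change the current answer. By monotonicity, raising a row that has never been returned does not change any earlier answer.

After at most $N-2$ solves, some row that has never been returned differs from the algorithm's output. Leave that row at zero, and set all other unreturned rows to $1$. Then $z^*=0$, while the output costs at least $1-P/K>\varepsilon$. Evaluating every solution takes $N$ solves. □

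Part (a) shows that the two fallbacks in the convergence proof of [16] are essentially unavoidable in this model. In the worst case, an exact algorithm either forms a group of all $K$ scenarios or makes at least $N/(3K)-1$ solves.

### 2.4 Instances of polynomial size

The tables above have exponentially many independent entries, and the algorithm cannot inspect them. We now take $\mathcal X=\{0,1\}^n$ and bound the size of an optimality proof on compact instances, however the proof is found.

A *predicate* consists of a group $G$ with $|G|\le P$ and sets $E_x\subseteq[0,1]^K$, $x\in\mathcal X$, that depend only on the coordinates in $G$. Monotonicity is not required. The predicate is *additive* if $E_x=\{v:\sum_{k\in G}\alpha_kv_k<b(x)\}$, with $\alpha\ge0$ and $b(x)\in[-\infty,\infty]$.

A *claim* consists of a predicate and a set $R'\subseteq\mathcal X$. It asserts that $f(x)\notin E_x$ for all $x\notin R'$. For example, the statement that (2) has value at least $b$ after no-good cuts remove $R'$ is the claim with $E_x=\{v:\varphi(x,v_G)<b\}$.

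> *Certificate for a lower bound $z$:* a set $R$ of evaluated solutions and a list of true claims with sets $R_1,\dots,R_T$, such that every table with entries in $[0,1]$ that agrees with the instance on $R$ and satisfies the claims has optimal value at least $z$. Its *size* is $|R|+\sum_t(1+|R_t|)$.

A no-good cut is thus counted once for each claim that uses it. A branch-and-bound tree on the first stage gives an additive certificate, even if every node has its own weighted groups and multipliers.

The predicates must be limited in some way. Otherwise the $K$ predicates $E_x=\{v:v_k<f_k(x)\}$ would restate the instance and certify $z^*$. We draw them from an arbitrary catalogue of at most $2^\ell$ predicates, where $\ell\ge1$ is an integer. An example is the set of all predicates with an $\ell$-bit description in a fixed modeling language.

**Theorem 8.** *For every such catalogue there are instances with 0-1 costs and linear programming recourse, of size polynomial in $n$, $K$ and $\ell$, as follows.*

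*(a) In regime (3), with $N=2^n$ and $\ell=N^{o(1)}$, there is an instance on which every certificate for a bound $z\ge z^*-\varepsilon$ has size at least $N^{(1-\sqrt\rho)^2-o(1)}$. If its predicates are additive, or use $M=N^{o(1)}$ distinct groups, the size is at least $N^{1-\rho-o(1)}$.*

*(b) For every $P<K$, there is an instance on which every certificate for $z^*$ has size $\Omega(2^n/(K\ell))$.*

*Proof.* Let $s$ be the even number in $\{\ell+5,\ell+6\}$. Identify $\mathcal X$ with the field of $2^n$ elements. Choose $K$ independent uniformly random polynomials of degree below $s$, and let $Y_x\in\{0,1\}^K$ list the first bits of their values at $x$. The rows $Y_x$ are uniform and $s$-wise independent.

For (a), set $f(x)=Y_x$. For (b), let $f(x)$ be the unit vector whose index is $Y_x$, read as an integer modulo $K$. Each index then has probability at least $1/(2K)$. In either case let $\mu$ be the law of a row.

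Each $f_k$ is computed by a circuit of polynomially many NAND gates. For binary inputs $y_1,y_2$, the constraints

$$1-y_1\le y\le1,\qquad 1-y_2\le y\le2-y_1-y_2$$

force $y$ to equal the output of the gate. So $f_k(x)$ is the value of a linear program of polynomial size.

Call $m=\sum_x\mu(E_x)$ the *mass* of a predicate. It is the mean of $W=|\{x:f(x)\in E_x\}|$. For a sum of $s$-wise independent variables in $[0,1]$, with $s\ge4$ even, Bellare and Rompel [3] prove that

$$\Pr(|W-m|\ge a)\le8\left(\frac{sm+s^2}{a^2}\right)^{s/2}.$$

For $m\ge32s$ and $a=m/2$, this is at most $8\cdot2^{-s}\le2^{-\ell}/4$. So with probability at least $3/4$, every predicate in the catalogue has $m\le2W+32s$. In case (a), also $z^*>1/2-\eta$ with probability at least $5/6$. Fix an instance with these properties.

Consider a certificate of size $S$, whose claims have sets $E_{t,x}$ and masses $m_t$. We may assume $S\le N/2$. A true claim has $W\le|R_t|$, so

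$$\sum_t(1+m_t)\le33\,s\,S. \tag{8}$$

At least $N/2$ solutions $x$ lie outside $R$. For each of them, $\bigcup_tE_{t,x}$ contains every vector with average below $z$. Otherwise we could substitute that vector for row $x$ without violating any claim.

(a) Let $\delta=\varepsilon+2\eta$, $\nu=\mu_{1/2-\delta}$ and $c=1/2-\varepsilon-\eta$, so that $c<z$. By Hoeffding's inequality, $\nu(\bigcup_tE_{t,x})\ge1/2$ for $x\notin R$. The laws $\nu$ and $\nu_G$ agree on sets that depend only on $G$. Lemma 5(a) therefore gives

$$\frac N4\le\sum_{t,x}\nu(E_{t,x})\le\frac{N}{\Phi_{1/2}(\delta)}\sum_t(1+m_t).$$

By (8), $S\ge\Phi_{1/2}(\delta)/(132s)$, and Lemma 3 gives the first bound.

For additive predicates, each $x\notin R$ has some $E_{t,x}$ that contains $(c,\dots,c)$. Lemma 5(c) gives $\sum_tm_t\ge N\eta/(2\Lambda(\eta))$.

For $M$ groups, apply Lemma 5(b) with $\kappa=1/(4M)$ to the union of the sets that belong to each group. This gives $\sum_t\mu(E_{t,x})\ge1/(4\Lambda(\kappa))$ for $x\notin R$, so $\sum_tm_t\ge N/(8\Lambda(\kappa))$. In both cases (5) and (8) complete the proof.

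(b) Here $z^*=1/K$, so for each $x\notin R$ some $E_{t,x}$ contains $0$. Since $P<K$, that set also contains a unit vector. Hence $\sum_tm_t\ge N/(4K)$, and (8) applies. □

Regime (3) includes polynomial choices of the parameters, such as $\varepsilon=1/\ln n$ and $K=n^2$.

## 3 Algorithmic Approaches

We give two algorithms that match the lower bounds. The first groups the scenarios once. The second keeps drawing new groups and uses a different objective.

### 3.1 Grouping Once

The following is a variant of the method of [2], applied after a random grouping.

1. Partition the scenarios uniformly at random into $M=\lceil K/P\rceil$ groups whose sizes differ by at most one.
2. Evaluate any solution. Let $R$ be the set of evaluated solutions and $z$ their best value.
3. For each group in turn, minimize its average cost over $\mathcal X\setminus R$. While the minimum is below $z-\varepsilon$, add the minimizer to $R$, update $z$, and solve again.
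4. Return the best solution in $R$.

**Proposition 9.** *This scheme always returns an $\varepsilon$-optimal solution. In regime (3), its expected number of solves is at most $N^{1-\rho+o(1)}$.*

*Proof.* The value $z$ never increases. At termination, every $x\notin R$ therefore has average cost at least $z-\varepsilon$ in every group, and so $F(x)\ge z-\varepsilon$.

Apart from the first evaluation and the last solve of each group, every solve returns a new $x$ whose group average is below the current $z-\varepsilon$. At most $K$ of these solves have $F(x)<z-1/K$. In the others, the group average is below $F(x)-\varepsilon+1/K$.

Each group has size $(1-o(1))P$. By Hoeffding's inequality for sampling without replacement [11], the expected number of pairs of a solution and a group with such a deviation is at most

$$MN\exp\big(-2(\varepsilon-1/K)^2(1-o(1))P\big)=N^{1-\rho+o(1)}.$$

Finally, $1+M+K=N^{o(1)}$. □

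By Markov's inequality, stopping after three times this expectation bound gives success probability at least $2/3$. This completes the proof of Theorem 2(b).

### 3.2 A Regrouping Algorithm

A good solution may have the same cost in every scenario, and then no choice of group makes its average look better. We therefore compare costs with random thresholds, which makes every solution's score binomial. After enough draws a good solution receives an unusually low score. This permits a cutoff so strict that few other solutions pass it.

A *test* $\tau$ consists of $P$ independent pairs $(k_i,u_i)$, each uniform on $\{1,\dots,K\}\times\{0,\frac1K,\dots,\frac{K-1}K\}$. The *score* of a cost vector $v$ is the number of indices $i$ with $v_{k_i}>u_i$. Minimizing the score outside a set $R_\tau$ is the subproblem

$$\min\Big\{\sum_{i=1}^Pb_i:\ f_{k_i}(x)\le u_i+b_i\ \ \forall i,\quad b\in\{0,1\}^P,\quad x\in\mathcal X\setminus R_\tau\Big\}. \tag{9}$$

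It has the form (2), with value $+\infty$ if $R_\tau=\mathcal X$. For a two-stage program it uses the extensive form of at most $P$ scenarios and $P$ additional binary variables.

Given a cutoff $j$, a test *accepts* the vectors with score at most $j$. A list of tests is *complete for $z$* if every $v\in[0,1]^K$ with average below $z-\varepsilon$ is accepted by some test. This property does not involve the instance.

**Algorithm 1** Regrouping with Random Thresholds

1. Evaluate any solution $\hat x$. Set $\delta=\varepsilon-2/K$.
2. Set $z=F(\hat x)$. If $z\le\varepsilon$, return $\hat x$.
3. Set $p=z-1/K$. Choose a cutoff $j$ that attains $\Phi_p(\delta)$, and set $m=\lceil K\ln(2K+2)/B(j,p-\delta)\rceil$.
4. Draw $m$ independent tests. Redraw the whole list until it is complete for $z$.
5. For each test $\tau$, set $R_\tau=\emptyset$ and repeat the following.
   - Solve (9). If its value exceeds $j$, move to the next test.
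   - Let $x$ be the minimizer. If $F(x)<p$, set $\hat x=x$ and go to Step 2. Otherwise add $x$ to $R_\tau$.
6. Return $\hat x$.

**Proposition 10.** *If $2/K<\varepsilon<1$, Algorithm 1 terminates with probability one and returns an $\varepsilon$-optimal solution. Its expected number of solves is at most*

$$1+4K^2\ln(2K+2)\,\Phi(\varepsilon-2/K).$$

*Proof.* Call one pass through Steps 3–5 a phase. In a phase $\varepsilon<z\le1$, so $\delta<p<1$ and Step 3 is well defined. Each restart lowers $z$ by more than $1/K$, so there are at most $K$ phases.

If the algorithm stops in Step 2, then $\hat x$ is $\varepsilon$-optimal because costs are nonnegative. If it reaches Step 6, every solution accepted by some test has been evaluated and has value at least $p>z-\varepsilon$. By completeness, no solution has value below $z-\varepsilon$.

It remains to count solves. Let $\bar v$ be $v$ with each entry rounded up to a multiple of $1/K$. Then $v$ and $\bar v$ have the same score in every test. For a random test, this score is binomial with parameters $P$ and the average of $\bar v$.

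If $v$ has average below $z-\varepsilon$, then $\bar v$ has average below $z-\varepsilon+1/K=p-\delta$. So a random test accepts $v$ with probability at least $B(j,p-\delta)$. There are $(K+1)^K$ rounded vectors. A random list is therefore incomplete with probability at most

$$(K+1)^K e^{-mB(j,p-\delta)}\le2^{-K}.$$

In particular, conditioning on completeness at most doubles the expectation of a nonnegative variable.

In a phase, every solve except the last one of each test returns an accepted solution with $F(x)\ge p$. No solution is returned twice in this way for the same test. A random test accepts such a solution with probability at most $B(j,p)$. Given the past, the expected number of solves in the phase is thus at most

$$m+2mNB(j,p)\le4K\ln(2K+2)\,\frac{1+NB(j,p)}{B(j,p-\delta)}\le4K\ln(2K+2)\,\Phi(\delta).$$

Summing over the phases and adding the first evaluation gives the bound. □

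Stopping after three times this bound proves the upper bound of Theorem 1. Together with Lemma 3, it also completes the proof of Theorem 2(a).

Checking completeness uses no solves, but the direct check takes time exponential in $K$. If the check is omitted, the same bound on solves holds and the error probability is at most $K2^{-K}$.

Both algorithms end with a certificate in the sense of Section 2.4. Its size is at most twice the number of solves for Algorithm 1, and at most $M+1$ times that number for the scheme of Section 3.1. For 0-1 costs, both draw on a catalogue with $\ell=O(P\log K)$. So both exponents in Theorem 8(a) are attained whenever the catalogue contains these predicates.

## 4 Conclusion

For equally likely scenarios with bounded costs, and in regime (3), we have determined the exponent of the worst-case number of group subproblems. With additive subproblems or few distinct groups it is $1-\rho$, however the groups are optimized. Regrouping with random thresholds lowers it to $(1-\sqrt\rho)^2$, and no algorithm in the model does better.

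The difference matters for the choice of group size. Suppose that the time for one subproblem grows exponentially in $P$, and write it as $N^{\gamma\rho}$ with $\gamma>0$. The total exponent for additive methods is then $1-\rho+\gamma\rho$. This is never below $\min\{1,\gamma\}$, the better of enumeration and a single large sample. For Algorithm 1 without the completeness check, the choice $\rho=(1+\gamma)^{-2}$ gives the strictly smaller exponent $\gamma/(1+\gamma)$.

These are worst-case statements, and they are consistent with the gains from optimized grouping reported in [16]. We have not tested (9) computationally, and it may be harder to solve than an additive subproblem of the same size. We leave open the sharp exponent when $P$ is a fixed fraction of $K$, and the case in which a group may return arbitrary information about its scenarios.
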